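# Limits of Hierarchical Bayes MAP Criteria for Personalized Federated Generation with Linear Score Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayes criteria for personalized federated learning estimate the heterogeneity of the clients together with their models, by minimizing the training loss plus a regularizer fixed in advance. For a Gaussian diffusion model with one parameter per output, the ADEPT criterion is known to beat local training at every level of heterogeneity, given many clients and a suitable hyperparameter. We determine what any criterion of this form can achieve when the score network is linear in its $d$ parameters and the regularizer may not depend on the network. Our measure is the worst-case ratio between the KL error of the global minimizer and that of an oracle that knows the heterogeneity. For $m$ clients, local training has ratio $m$. Up to absolute constants, the best ratio is $\min\{m,d\}$ for one shared variance under any hyperprior, and $\min\{m,1+d/m\}$ for rotation-invariant regularizers. It is $\min\{m,1+(\log d)/m\}$ for regularizers that separate over weights, and $\min\{m,1+\sqrt{(\log d)/m}\}$ for arbitrary deterministic regularizers. Thus, when $d\gg m^2$, no rotation-invariant prior has an asymptotically better worst case than not collaborating, although the true population is isotropic. A randomly drawn regularizer attains a constant ratio for all $m$ and $d$. For networks with orthonormal rows, we also find the hyperparameter threshold for the ADEPT guarantee and show that its per-weight variant can attain ratio $O(\log md)$.

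## 1 Introduction

A client with few samples can train a better generative model by borrowing from other clients, as long as it knows how much to borrow. The right amount depends on how different the clients are, which is rarely known. Ozkara, Huang, Zhou and Diggavi [1] proposed to learn it. Their ADEPT criterion places a Gaussian population model on the client parameters and a hyperprior on its variance, and computes the joint maximum a posteriori (MAP) estimate. One form of regularizer then serves for PCA, autoencoders and diffusion models.

The statistical guarantee for this method is [1, Theorem 4.5 and Corollary 4.6]. It says that with many clients and a large enough hyperparameter $\xi$, collaboration beats local training on Gaussian targets, whatever the heterogeneity. The score network in that result has one parameter per output. In a larger network the data determine only some directions in parameter space, and the regularizer sees only the number of parameters. The neural network experiments in [1] also depart from the analysis by using a separate variance for each weight.

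We ask whether a better population model or hyperprior can extend the guarantee to such networks. We study Gaussian targets and score networks that are linear in their $d$ parameters. The *price* of a regularizer is the worst ratio, over networks and Gaussian populations, between the error of its global minimizer and the error of an oracle that knows the heterogeneity. Our results are the following.

**Tight bounds for all population models:** Theorem 3.1 gives the best price, up to constants, in four classes of regularizers. As the number of clients $m$ grows, a single variance has bounded price only if $d$ is bounded. A rotation-invariant model, even one with a learned full covariance, needs $m\gtrsim d$. One variance per weight, under a spike-and-slab hyperprior, needs only $m\gtrsim\log d$, and no deterministic regularizer needs fewer clients. A random regularizer has bounded price for every $m$ and $d$.

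**Limits of the ADEPT guarantee:** For many clients, the constant $3$ in [1, Corollary 4.6] can be lowered to any number above $3-2\sqrt2$, and this is sharp if all stationary points are to be covered. Once more than half of the parameters are unused, no $\xi$ works (Proposition 4.1). More generally, take any rotation-invariant criterion that never does worse than local training when the model of [1] is padded with unused parameters. On one such model, its relative gain for identical clients is only $O((m/d)^{1/6})$ (Theorem 4.2).

**Per-weight variances:** With a suitable $\xi$, the per-weight ADEPT criterion has price $O(\log md)$ on networks with orthonormal rows (Theorem 4.4). On the same networks, every single-variance criterion has price $\Omega(\min\{m,d\})$.

**Related work:** The closest results concern penalties that imitate Bayes estimators. Gribonval and Machart [4] show that posterior means in linear inverse problems are penalized least-squares estimators, with a penalty that depends on the design. Some restriction such as ours is therefore needed for a lower bound. Liu [5] shows that for a nondegenerate compactly supported prior, no single penalty reproduces the posterior mean at two noise levels, and bounds the excess risk away from zero. We obtain risk ratios that grow with the dimension, with matching constructions. MacKay [2] argued that MAP treatment of a variance over-regularizes when many parameters are poorly determined, and Proposition 4.1 is an instance of that effect; see also [3]. Other barriers are known for coordinate-separable penalties in sparse regression [7], for convex penalties under Gaussian designs [8], and for several families of multi-task penalties under contamination [6]. We know of no earlier tight bound over all design-independent regularizers.

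More broadly, minimax rates for personalization are studied in [9]. Duan and Wang [10] adapt to unknown heterogeneity with a rotation-invariant penalty when the designs are well conditioned. Kim [11] relaxes that condition by putting the design into the penalty. Theorem 3.1 shows what a penalty loses by omitting the design. Rotation-invariant learners are known to fail on *sparse* targets [12, 13], whereas our family of problems is itself rotation invariant. Our upper bounds combine known tools: Gaussian model selection [14], rank selection [15], determinantal column selection [16] and Gaussian sketching [17].

## 2 Problem Formulation

We use the following notation.

- $\|\cdot\|$ is the Euclidean or Frobenius norm, and $s_1(X)\ge s_2(X)\ge\cdots$ are the singular values of $X$.
- $\operatorname{col}X$ is the column space of $X$, and $\Pi_V$ is the orthogonal projection onto $V$.
- If $X$ has one column per client, $X^c$ is $X$ with its mean column subtracted from every column.
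- $Z$, or $Z_k$, is a $k\times m$ matrix with independent standard Gaussian entries.
- $\lesssim$ and $\asymp$ hide absolute constants, and $m,d\ge2$ throughout.

### 2.1 Personalized generation through a linear score network

A *network* is a nonzero matrix $A\in\mathbb R^{k\times d}$, with any number $k$ of rows. Client $i$ has $n$ samples from $\mathcal N(A\theta_i,\sigma_0^2I)$ and fits the score model
$$\phi(x;\theta,t)=-\frac{x-A\theta}{\sigma_0^2+t}.$$
The setting of [1, Section 4] is $A=I_d$. As there, we let the diffusion horizon tend to infinity. The calculations behind [1, Lemmas 4.2 and 4.3] apply with $A\theta$ in place of $\theta$. The negative ELBO is $n\|\bar x_i-A\theta\|^2/(2\sigma_0^2)$ plus a constant, where $\bar x_i$ is the sample mean. The generated distribution is $\mathcal N(A\hat\theta_i,\sigma_0^2I)$.

Measure sample means and parameters in units of $\sigma_0/\sqrt n$, and collect them as the columns of $Y$ and $\Theta_*$. With a Gaussian population, the model is
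$$Y=A\Theta_*+Z,\qquad \text{the columns of }\Theta_*\text{ are i.i.d. }\mathcal N(\mu_*,\tau I_d),\quad\tau\ge0. \tag{1}$$
The error of an estimator is
$$\mathcal E(A,\mu_*,\tau)=\mathbb E\|A(\hat\Theta-\Theta_*)\|^2 .$$
This is $2n$ times the expected sum of the clients' KL divergences. Local training has error $m\operatorname{rank}A$.

### 2.2 Population models and regularizers

After its hyperparameters are optimized or integrated out, a hierarchical MAP criterion takes the form
$$M_A(Y)=\min_{\Theta\in\mathbb R^{d\times m}}\ \|Y-A\Theta\|^2+P(\Theta). \tag{2}$$
Write $\theta^{(l)}\in\mathbb R^m$ for row $l$ of $\Theta$. Minimizing the ADEPT regularizer over its mean and variance gives, up to additive constants,
$$md\log\Big(1+\frac{\|\Theta^c\|^2}{2m\xi}\Big)\qquad\text{and}\qquad P_\xi(\Theta)=m\sum_{l=1}^d\log\Big(1+\frac{\|(\theta^{(l)})^c\|^2}{2m\xi}\Big). \tag{3}$$
The first uses one shared variance. The second applies the same regularizer to each weight separately.

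**Assumption 2.1.** A regularizer is a function $P:\mathbb R^{d\times m}\to[0,\infty]$ that vanishes at some point $\Theta_0$. It may depend on $m,d,n,\sigma_0$, but not on $A,\mu_*,\tau$ or the data. For each $A$, the estimator $\hat\Theta$ is a measurable choice of global minimizer in (2), which we assume exists.

The normalization only says that the prior attains a finite maximum. Ties may be broken in any way. We consider four classes.

- $\mathcal P_{\rm one}$ consists of the regularizers $P(\Theta)=g(\|\Theta^c\|)$. It covers one shared variance with a flat prior on the mean and any hyperprior on the variance.
- $\mathcal P_{\rm rot}$ consists of those with $P(Q\Theta)=P(\Theta)$ for every orthogonal $Q$. It contains $\mathcal P_{\rm one}$, full covariances under invariant hyperpriors, low-rank penalties and Euclidean clustering penalties.
- $\mathcal P_{\rm sep}$ consists of those with $P(\Theta)=\sum_lp_l(\theta^{(l)})$. It covers per-weight variances with independent hyperpriors.
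- $\mathcal P_{\rm all}$ consists of all regularizers.

**Remark 2.2.** In conditional generation, $A$ is part of the data. Suppose the clients share inputs $c_1,\dots,c_n$ and sample $j$ of client $i$ has mean $A(c_j)\theta_i$. Stacking the matrices $A(c_j)$ gives a model of the form (1). A prior chosen before the inputs are seen cannot depend on it.

### 2.3 The price of a regularizer

Define
$$\mathrm{df}(A,\tau)=\sum_l\frac{\tau s_l(A)^2}{1+\tau s_l(A)^2},\qquad \mathcal E^*(A,\tau)=\operatorname{rank}A+(m-1)\,\mathrm{df}(A,\tau).$$
Then $\mathcal E^*$ is the minimax error over $\mu_*$ among all estimators that know $A$ and $\tau$. To see this, rotate the client index to separate the mean from $m-1$ independent centered columns. Each centered column has Bayes error $\mathrm{df}$. Least squares estimates the mean column with error $\operatorname{rank}A$, which is the limit of the Bayes errors under $\mu_*\sim\mathcal N(0,tI)$ as $t\to\infty$.

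The *price* of $P$ is
$$\rho(P)=\sup_{A,\mu_*,\tau}\frac{\mathcal E(A,\mu_*,\tau)}{\mathcal E^*(A,\tau)}\ \ge1 .$$
The price on a set of networks restricts the supremum to that set. Local training is $P\equiv0$. It lies in all four classes and has price $m$.

## 3 Adaptivity of Fixed Regularizers

**Theorem 3.1 (Best price in each class).** Under Assumption 2.1, for all $m,d\ge2$,
$$\begin{aligned}
\inf_{\mathcal P_{\rm one}}\rho&\asymp\min\{m,d\}, &\qquad \inf_{\mathcal P_{\rm rot}}\rho&\asymp\min\Big\{m,\,1+\frac dm\Big\},\\
\inf_{\mathcal P_{\rm sep}}\rho&\asymp\min\Big\{m,\,1+\frac{\log d}m\Big\}, &\qquad \inf_{\mathcal P_{\rm all}}\rho&\asymp\min\Big\{m,\,1+\sqrt{\frac{\log d}m}\Big\}.
\end{aligned}$$
Moreover, there is a distribution over regularizers, depending only on $m$ and $d$, such that $\mathbb E_P\,\mathcal E(A,\mu_*,\tau)\lesssim\mathcal E^*(A,\tau)$ for every $A,\mu_*,\tau$.

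**Remark 3.2.** The true population is isotropic, yet a diagonal population model needs exponentially fewer clients than a rotation-invariant one. The reason is that a network of rank $k$ can be fitted by personalizing $k$ weights. A per-weight penalty can therefore charge for the directions that the data determine, without knowing how many there are.

The first two lower bounds use only the networks $[I_k\ 0]$. The last two use networks built from $P$, with no restriction on their scale or conditioning. The constants are large, and we have not optimized them.

### 3.1 Proof Outline for Theorem 3.1

Complete proofs are in Appendices A and B. The lower bounds rest on two opposing requirements. A good regularizer must charge little for fitting a strong signal, and it must make fitting pure noise unprofitable.

**Lemma 3.3 (Fitting signal is cheap).** Let $A$ have $k$ rows, with $AA^\top$ a positive multiple of $I_k$ and $\|A\Theta_0\|\le1$. Suppose that $h\ge1$ and $\mathcal E(A,0,\tau)\le hmk$ for all $\tau$. Then $\mathbb EM_A(rZ)\le5r\sqrt h\,mk$ for all $r\ge1$.

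Since $\mathcal E^*\le mk$, one can always take $h=\rho(P)$. The profit from fitting noise is
$$F_A(Z)=\|Z\|^2-M_A(Z)=\sup_\Theta\big\{2\langle Z,A\Theta\rangle-\|A\Theta\|^2-P(\Theta)\big\}.$$
It is nonnegative whenever $A\Theta_0=0$.

**Lemma 3.4 (Fitting noise is unprofitable).** Every $A$ with $k$ rows satisfies $\mathbb EF_A(Z)\le2\rho(P)k$.

For a general $P$, we use Lemma 3.3 to produce many models with small penalty, each reaching outside the span of the earlier ones.

**Lemma 3.5 (Cheap models outside any subspace).** Let $1\le j\le m/32$, and let $W\supseteq\operatorname{col}\Theta_0$ have codimension at least $2j$. Then some $\Theta$ satisfies $P(\Theta)\le2000\rho(P)mj$ and has $\{x\in\mathbb R^m:\Theta x\in W\}$ of codimension at least $j$.

These models may also have huge components along earlier directions. The next lemma selects a large subfamily for which one network can erase all such components and map the new directions freely.

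**Lemma 3.6 (An independent subfamily).** Let $R_0,\dots,R_N$ be subspaces of dimension at most $m$ whose partial sums $W_l=R_0+\dots+R_l$ strictly increase. If $N>mq^2$, there is a set $L\subseteq\{1,\dots,N\}$ of size $q$ with the following property. Whenever $v_l\in R_l$ and $v_0+\sum_{l\in L}v_l=0$, we have $v_l\in W_{l-1}$ for all $l\in L$.

We choose the network so that it maps this subfamily to a random codebook. If $d$ is large, some codeword fits the noise well enough to contradict Lemma 3.4.

For the upper bounds, let $\mathcal V$ be either a finite family of subspaces containing $\{0\}$ or the family of all subspaces. Put
$$P_{\mathcal V,\lambda}(\Theta)=\lambda\min\{\dim V:\ V\in\mathcal V,\ \operatorname{col}\Theta^c\subseteq V\},\qquad c(V)=\dim V+\tau\|(I-\Pi_{AV})A\|^2 .$$
This is a spike-and-slab model: the clients agree outside $V$ and are unconstrained inside it.

**Lemma 3.7 (Subspace selection).** Let $\lambda\ge8m$ and $k=\operatorname{rank}A$. The regularizer $P_{\mathcal V,\lambda}$ has
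$$\mathcal E\le k+3\lambda\min_{V\in\mathcal V}c(V)+2\Delta .$$
For finite $\mathcal V$ one may take $\Delta=16\log\sum_{V\in\mathcal V}e^{-(\lambda-8m)\dim V/16}$. If $\lambda\ge12(m+k)$, one may take $\Delta=24k$.

**Lemma 3.8 (Good families).** For all $A$ and $\tau$, we have $\min_{V\in\mathcal V}c(V)\le\kappa\,\mathrm{df}(A,\tau)$ in each of these cases:

1. $\mathcal V=\{\{0\},\mathbb R^d\}$, with $\kappa=2d$.
2. $\mathcal V$ contains all coordinate subspaces, with $\kappa=2$.
3. $\mathcal V$ is a certain fixed family of at most $101d^4$ subspaces, with $\kappa=402$.
4. In expectation, $\mathcal V$ consists of $\{0\}$ and the column spaces of standard Gaussian $d\times(2j+1)$ matrices for $1\le j\le d$, with $\kappa=6$.

## 4 Shared and Per-Weight Variances

We now restrict to networks with orthonormal rows. Here the noise level is known, and only the informative subspace is not.

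**One shared variance:** Let $\gamma=k/d$ and $a=2\xi/d$. As $m\to\infty$, the stationarity conditions of the ADEPT criterion reduce to an equation for the learned variance $u$:
$$u=a+\gamma(1+\tau)\Big(\frac u{1+u}\Big)^2. \tag{4}$$
A solution has error $(\tau+u^2)/(1+u)^2$ times that of local training. In our units, [1, Corollary 4.6] guarantees improvement when $\gamma=1$ and $a\ge3$.

**Proposition 4.1 (Range of the ADEPT guarantee).** If $\gamma>1/2$, all solutions of (4) beat local training for all $\tau\ge0$ if and only if
$$a>\big(\sqrt{2\gamma}-\sqrt{2\gamma-1}\big)^2 .$$
If $\gamma<1/2$, then for every $\xi>0$ and all sufficiently large $\tau$, every solution is worse than local training.

The next theorem shows that no other invariant population model repairs this. Let $A_k=[I_k\ 0]\in\mathbb R^{k\times d}$, the network of [1] padded with unused parameters.

**Theorem 4.2 (Gain against harm).** Let $P\in\mathcal P_{\rm one}$ and $(K,\beta)=(d-1,1)$, or let $P\in\mathcal P_{\rm rot}$, $d>m$ and $(K,\beta)=(d-m,m+1)$. Suppose that for some $\delta\in(0,1]$ and $h\ge1$,
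$$\mathcal E(A_K,0,0)\le(1-\delta)^2mK,\qquad \mathcal E(A_k,0,\tau)\le hmk\quad\text{for all }k\le K\text{ and }\tau\ge0 .$$
Then
$$h\ge\frac{\delta^6K}{6800\,\beta}.$$
Consequently, the price of $P$ on $\{A_k\}$ is $\gtrsim\min\{m,K/\beta\}$. It is at least $(1-o(1))m$ when $K/(\beta m)\to\infty$.

**Remark 4.3.** The case $h=1$ is the analogue of the guarantee in [1]. In $\mathcal P_{\rm rot}$ it forces $\delta\lesssim(m/d)^{1/6}$. When $d/m^2\to\infty$, the best price in $\mathcal P_{\rm rot}$ is asymptotically that of local training. Drawing $P$ at random from the class does not help, because the proof is unchanged when every expectation also averages over $P$.

**One variance per weight:** The second regularizer in (3) escapes this barrier, even when the informative subspace is not aligned with the coordinates.

**Theorem 4.4 (Per-weight ADEPT).** With $\xi=(md)^{-16}$, the price of $P_\xi$ on networks with orthonormal rows is $O(\log md)$.

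### 4.1 Proofs

*Proof of Proposition 4.1.* Stationarity in the global model $\mu$, the client models and the variance gives
$$A\mu=\bar y,\qquad \theta_i-\mu=\frac u{1+u}A^\top(y_i-\bar y),\qquad u=a+\frac1{md}\sum_i\|\theta_i-\mu\|^2 .$$
Since $\|Y^c\|^2/m\to k(1+\tau)$, this yields (4) and the stated error.

A solution fails to improve exactly when $1+\tau\ge2(1+u)$. By (4), this is equivalent to
$$a\le u-\frac{2\gamma u^2}{1+u}=4\gamma-1-(2\gamma-1)(1+u)-\frac{2\gamma}{1+u}.$$
Conversely, any $u>0$ satisfying this inequality solves (4) for some $\tau\ge1+2u$. For $\gamma>1/2$, the right side attains the maximum $4\gamma-1-2\sqrt{2\gamma(2\gamma-1)}$ over $u>0$, which is the stated threshold. For $\gamma<1/2$, every solution has $u\le a+\gamma(1+\tau)$, so $\tau>1+2u$ for large $\tau$. ∎

*Proof of Theorem 4.2.* Put $k=\lceil16\beta/\delta^2\rceil\le17\beta/\delta^2$. It suffices to show $h\ge\delta^4K/(400k)$. This is trivial if $k>K$, so assume $k\le K$.

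We first find a positively homogeneous statistic $S$, a constant $S_0$ and a 1-Lipschitz function $\Psi$ such that:

- (a) $\Psi(S(Y))=\sqrt{M_{A_K}(Y)}$ when $Y$ has $K$ rows;
- (b) $\Psi(S(Y))\le\sqrt{M_{A_k}(Y)}$ when $Y$ has $k$ rows;
- (c) $\mathbb E\|S(Z_j)-\sqrt j\,S_0\|^2\le m\beta$ for $j\in\{k,K\}$.

For $\mathcal P_{\rm one}$, the mean column is unpenalized and an unused coordinate can increase $\|\Theta^c\|$ freely. Hence for $j\le d-1$,
$$M_{A_j}(Y)=\inf_{t\ge0}\big\{(\|Y^c\|-t)_+^2+g(t)\big\}.$$
Take $S(Y)=\|Y^c\|$ and $S_0=\sqrt{m-1}$, and let $\Psi$ be the square root of this infimum as a function of $\|Y^c\|$. Property (c) follows from $|\sqrt x-\sqrt\nu|\le|x-\nu|/\sqrt\nu$, $\operatorname{Var}\chi^2_\nu=2\nu$ and $m\ge2$.

For $\mathcal P_{\rm rot}$, take $S(Y)=(Y^\top Y)^{1/2}$ and $S_0=I_m$. Let $\Psi(S)$ be $\sqrt{M_{A_K}}$ evaluated at $S$ padded with zero rows. It is 1-Lipschitz because $P\ge0$, and rotation invariance gives (a).

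For (b), take a minimizer for $(A_k,Y)$. Its last $d-k$ rows have rank at most $m$, so a rotation moves them into the last $m$ rows. The rotated model has the same objective value for $A_K$ and the zero-padded $Y$. For (c),
$$\mathbb E\|S(Z_j)-\sqrt jI\|^2\le\frac1j\,\mathbb E\|Z_j^\top Z_j-jI\|^2=m(m+1).$$

In both classes we may choose $\Theta_0$ supported on the last $d-K$ rows, so Lemma 3.3 applies to $A_k$. When $\mu_*=0$ and $\tau=0$, the triangle inequality in $L^2$ gives
$$\mathbb EM_{A_K}(Z_K)\ge\mathbb E\|Z_K-A_K\hat\Theta\|^2\ge\delta^2mK .$$
Set $r=\sqrt{K/k}$. By (c), the $L^2$ distance between $S(Z_K)$ and $S(rZ_k)$ is at most $2r\sqrt{m\beta}$. Therefore (a), (b) and Lemma 3.3 give
$$\delta\sqrt{mK}\le\big(5r\sqrt h\,mk\big)^{1/2}+2r\sqrt{m\beta}.$$
Divide by $\sqrt{mK}=r\sqrt{mk}$ and use $2\sqrt{\beta/k}\le\delta/2$. This yields $h\ge\delta^4r^2/400$, as required.

Finally, let $\rho$ be the price on $\{A_k\}$. If $\rho\le m/4$, apply the result with $\delta=1/2$ and $h=\rho$. For the last claim, if $\rho<m$, apply it with $\delta=1-\sqrt{\rho/m}$ and $h=m$. ∎

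*Proof of Theorem 4.4.* The penalty is continuous, coercive in $\Theta^c$ and independent of the mean column, so minimizers exist.

**Case $\tau\ge1$.** Choose a set $J$ of $k$ columns of $A$ that maximizes $|\det A_J|$. By Cramer's rule, the entries of $A_J^{-1}A$ lie in $[-1,1]$. Since $AA^\top=I$, each row of $A_J^{-1}$ has norm at most $\sqrt d$.

Let $E=Y-A\hat\Theta$. Adding $A_J^{-1}E$ to the rows $J$ of $\hat\Theta$ removes the residual and moves each of these rows by at most $\sqrt d\|E\|$. For $s,t\ge0$,
$$\log(1+(s+t)^2)\le\log(1+s^2)+2\log(1+t).$$
Optimality of $\hat\Theta$ therefore implies
$$\|E\|^2\le2mk\log\Big(1+\frac{\sqrt d\,\|E\|}{\sqrt{2m\xi}}\Big).$$
With $x=\|E\|/\sqrt{mk}$, we get $x^2\le2\log(1+(md)^9)+2x$, so $x^2\lesssim\log md$. Thus $\mathcal E\le2\mathbb E\|E\|^2+2mk\lesssim mk\log md$, while $\mathcal E^*\ge mk/2$.

**Case $\tau\le1$.** The mean column contributes $k$ to the error. Put $B=A\Theta_*^c$ and $\hat B=A\hat\Theta^c$. Comparison with $\Theta^c=0$ gives
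$$\|\hat B-B\|^2+P_\xi(\hat\Theta)\le\|B\|^2+2\langle Z,\hat B\rangle .$$
Let $J$ now index the rows of $\hat\Theta^c$ with norm above $(md)^{-1/2}$. Write $\hat B=B_1+B_2$, where $B_1$ comes from these rows. Then $\|B_2\|\le m^{-1/2}$, and
$$P_\xi(\hat\Theta)\ge m|J|\log(m^{14}d^{15}/2)\ge(8m+16\log d)|J| .$$
Writing $\Pi_J$ for the projection onto the span of the columns $J$ of $A$,
$$2\langle Z,B_1\rangle\le4\|\Pi_JZ\|^2+\tfrac14\|B_1\|^2\le4\|\Pi_JZ\|^2+\tfrac12\|\hat B-B\|^2+\|B\|^2+1 .$$
By (6) in Appendix B, applied to the coordinate subspaces with $V=\{0\}$,
$$\mathbb E\max_J\big\{4\|\Pi_JZ\|^2-(8m+16\log d)|J|\big\}\le16 .$$
Also $2\mathbb E\langle Z,B_2\rangle\le2\sqrt k$ and $\mathbb E\|B\|^2=(m-1)\tau k$. Hence $\mathcal E\le39k+4(m-1)\tau k\le39\,\mathcal E^*$. ∎

## 5 Conclusion

For Gaussian targets and linear score networks, we determined up to constants how well the global minimizer of a fixed regularized criterion can adapt to heterogeneity. Tuning the hyperprior cannot rescue a rotation-invariant population model in a large network. Per-weight variances and random subspaces can. Apart from Proposition 4.1, the lower bounds do not cover local minima, early stopping or penalties tuned on the data. It remains open whether the last two lower bounds of Theorem 3.1 persist for well-conditioned networks, and what the price is when each client has its own design.

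# Appendix

## A Proofs for the Lower Bounds

Write $\rho=\rho(P)$ and assume it is finite.

**Fact A.1** ([18, Theorem II.13]). Let $G$ be a standard Gaussian matrix of size $a\times b$ or $b\times a$, with $a\ge b$. Each of the events $s_1(G)>\sqrt a+\sqrt b+t$ and $s_b(G)<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$. In particular, if $a\ge\max\{16b,32\}$, then $s_b(G)\ge\sqrt a/2$ with probability greater than $1/2$.

**Fact A.2.** By comparing volumes, any subset of the unit ball of a $p$-dimensional normed space contains an $\epsilon$-net of size at most $(1+2/\epsilon)^p$. Taking $\epsilon=1$ shows that a uniform point $g$ on a centered sphere in $\mathbb R^p$ satisfies $\langle g,w\rangle\ge\frac12\|g\|\|w\|$ with probability at least $3^{-p}$, for each fixed $w$.

### A.1 Proof of Lemma 3.3

For $\mu_*=0$ and a suitable $\tau$, the matrix $Y$ is distributed as $rZ$. The hypothesis and the triangle inequality give
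$$\mathbb E\|Y-A\hat\Theta\|^2\le(1+\sqrt h)^2mk\le4hmk .$$
Let $0\le t\le1$, and use the minimizer $\hat\Theta$ at $rZ$ as a candidate at $(r+t)Z$. Then
$$M_A((r+t)Z)\le M_A(rZ)+2t\langle Z,rZ-A\hat\Theta\rangle+t^2\|Z\|^2 .$$
By Cauchy–Schwarz, the expectation increases by at most $5t\sqrt h\,mk$. Start from $\mathbb EM_A(Z)\le\mathbb E\|Z-A\Theta_0\|^2\le mk+1$ and iterate. ∎

### A.2 Proof of Lemma 3.4

Let $f(A)=\mathbb EF_A(Z)$. It is finite and at most $mk$. Let $\hat\Theta$ be the minimizer at $(A,Z)$ and put $B=A\hat\Theta$. The population $\mu_*=0$, $\tau=0$ gives $\mathbb E\|B\|^2\le\rho k$. Using $\hat\Theta$ as a candidate for the network $2A$,
$$F_{2A}(Z)\ge4\langle Z,B\rangle-4\|B\|^2-P(\hat\Theta)\ge2F_A(Z)-2\|B\|^2 .$$
Thus $f(2A)-2\rho k\ge2(f(A)-2\rho k)$. If $f(A)>2\rho k$, repeated doubling contradicts $f\le mk$. ∎

### A.3 Proof of Lemma 3.5

Let $A$ have $2j$ orthonormal rows orthogonal to $W$, and put $r=100\sqrt\rho$. By Lemma 3.3 and Markov's inequality, $M_A(rZ)\le2000\rho mj$ with probability at least $1/2$. By Fact A.1, some such $Z$ also has $s_{2j}(Z)\ge\sqrt m/2$.

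Its minimizer $\Theta$ has $P(\Theta)\le2000\rho mj$. If $A\Theta$ had rank at most $j$, the squared residual would be at least $jr^2m/4=2500\rho mj$, which is impossible. So $A\Theta$ has rank greater than $j$, and its kernel contains $\{x:\Theta x\in W\}$. ∎

### A.4 Proof of Lemma 3.6

Call $l\ge1$ a *jump* of a subspace $X$ if $X\cap W_l\ne X\cap W_{l-1}$. A subspace has at most $\dim X$ jumps.

Draw $l_1,\dots,l_q$ independently and uniformly from $\{1,\dots,N\}$, and put $X_a=R_0+\sum_{b\ne a}R_{l_b}$. This space has dimension at most $mq$ and is independent of $l_a$. The probability that some $l_a$ is a jump of $X_a$ is at most $mq^2/N<1$. Fix an outcome where none is, and let $L=\{l_1,\dots,l_q\}$.

The indices are distinct, since $R_{l_a}\subseteq X_a$ would make $l_a$ a jump of $X_a$. In any relation of the stated form, $v_{l_a}\in X_a\cap W_{l_a}\subseteq W_{l_a-1}$. ∎

### A.5 Proof of the lower bounds in Theorem 3.1

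Since $\rho\ge1$, all four bounds are trivial for $m<64$, and the bound for $\mathcal P_{\rm rot}$ is trivial for $d<2m$. Theorem 4.2 gives the remaining cases for $\mathcal P_{\rm one}$ and $\mathcal P_{\rm rot}$. Assume $m\ge64$.

**Arbitrary regularizers.** Put
$$j=\lceil4\cdot10^4\rho\rceil,\qquad k=jm,\qquad q=3^{jk},\qquad N=mq^2+1 .$$
We show that $m\ge32j$ and $\log d\ge3j^2m$ cannot both hold. This proves $\rho\gtrsim\min\{m,\sqrt{(\log d)/m}\}$.

Suppose both hold. Then $d\ge2m^2q^2\ge m(N+1)$. Starting from $\Theta_0$, we can therefore apply Lemma 3.5 repeatedly to obtain $\Theta_1,\dots,\Theta_N$. At step $l$ we use $W_{l-1}=R_0+\dots+R_{l-1}$, where $R_i=\operatorname{col}\Theta_i$.

Each $\Theta_l$ has penalty at most $2000\rho k$. It also has a matrix $U_l\in\mathbb R^{j\times m}$ with orthonormal rows such that $U_lx=0$ whenever $\Theta_lx\in W_{l-1}$. Let $L$ be the set given by Lemma 3.6.

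For any matrices $G_l\in\mathbb R^{k\times j}$, there is a matrix $A$, depending linearly on them, such that
$$A\Theta_0=0,\qquad A\Theta_l=G_lU_l\quad(l\in L). \tag{5}$$
Indeed, $\Theta_lx\mapsto G_lU_lx$ is a well-defined linear map on $R_l$ that vanishes on $R_l\cap W_{l-1}$. By Lemma 3.6, these maps and the zero map on $R_0$ combine consistently on the sum of their domains. Extend the result by zero on the orthogonal complement.

Choose the $G_l$ independently and uniformly on the sphere of radius $\sqrt{jk}/4$, independently of $Z$. With probability greater than $1/2$, we have $s_m(Z)\ge\sqrt k/2$, and hence $\|ZU_l^\top\|\ge\sqrt{jk}/2$ for all $l$. Given such a $Z$, Fact A.2 shows that with probability at least $1-(1-3^{-jk})^q>1/2$, some $l\in L$ satisfies
$$\langle G_l,ZU_l^\top\rangle\ge\tfrac12\|G_l\|\,\|ZU_l^\top\|\ge jk/16 .$$
On this event, (5) gives
$$F_A(Z)\ge\frac{jk}8-\frac{jk}{16}-2000\rho k\ge500\rho k .$$
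Since $F_A\ge0$ always, its average over $A$ and $Z$ is at least $125\rho k$. This contradicts Lemma 3.4.

**Separable regularizers.** Let $u_l^0$ be row $l$ of $\Theta_0$, and normalize so that $p_l\ge0$ and $p_l(u_l^0)=0$. Fix $\epsilon>0$ with $\epsilon\|\Theta_0\|\le1$. Put $r=1280\sqrt\rho$ and $\eta=\epsilon/(3r\sqrt m)$.

*Claim.* For every $l$ and every subspace $T\subseteq\mathbb R^m$ with $\dim T\le m/2$, there is $u$ with $p_l(u)\le25600\rho m$ such that $v=\eta(u-u_l^0)$ satisfies $\|v\|\le1$ and $\|\Pi_{T^\perp}v\|>1/12$.

To prove the claim, apply Lemma 3.3 to $A=\epsilon e_l^\top$. For a standard Gaussian $z\in\mathbb R^m$, Markov's and Chebyshev's inequalities show that each of the conditions
$$M_A(rz)\le r^2m/64,\qquad\|z\|\le2\sqrt m,\qquad\|\Pi_{T^\perp}z\|\ge\sqrt m/2$$
fails with probability at most $1/4$. Take $z$ satisfying all three, and let $u$ be row $l$ of the minimizer at $rz$. Then $p_l(u)\le r^2m/64=25600\rho m$, and
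$$\|3\sqrt m\,v-z\|\le\sqrt m/8+1/r<\sqrt m/4 .$$
The claim follows. Its conclusion is open in $T$, so finitely many choices of $u$ suffice for each $l$. The selections below can therefore be made measurably.

Put $k=\lceil2\cdot10^8\rho m\rceil$. If $\log d<2k$, then $\rho\gtrsim(\log d)/m$ and we are done. Otherwise, reserve at most $m$ indices whose rows span the row space of $\Theta_0$. Among the other indices there is room for $\lfloor m/2\rfloor$ disjoint blocks of size $m3^k$.

For each $l$ in a block, set $Ae_l=\eta g_l$, where the $g_l$ are independent and uniform on the sphere of radius $\sqrt k/48$ in $\mathbb R^k$. Choose the reserved columns, linearly in the $g_l$, so that $A\Theta_0=0$. Set the remaining columns to zero. For $l$ in a block, replacing row $l$ of $\Theta_0$ by $u$ adds $g_lv^\top$ to $A\Theta$ and $p_l(u)$ to the penalty.

Condition on $Z$ with $s_m(Z)\ge\sqrt k/2$. Starting from $\Theta_0$, we change one row in each block in turn. Before each step, the residual $E=Z-A\Theta$ differs from $Z$ by a matrix of rank at most $m/2$. So the right singular vectors of $E$ with singular value below $\sqrt k/2$ span a space $T$ of dimension at most $m/2$.

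For each $l$ in the current block, the claim supplies $v_l$ with $\|Ev_l\|\ge\sqrt k/24$. These vectors depend only on $Z$ and the earlier blocks. By Fact A.2, with probability at least $1-e^{-m}$, some $l$ has $\langle g_l,Ev_l\rangle\ge\frac12\|g_l\|\|Ev_l\|$. Changing that row lowers the objective by at least
$$2\langle g_l,Ev_l\rangle-\|g_l\|^2-25600\rho m\ \ge\ \frac k{2304}-25600\rho m\ \ge\ \frac k{4608}.$$
All steps succeed with conditional probability at least $1/2$. Since $F_A\ge0$, Lemma 3.4 gives
$$2\rho k\ge\frac14\Big\lfloor\frac m2\Big\rfloor\frac k{4608}.$$
Hence $\rho\gtrsim m$. ∎

## B Proofs for the Upper Bounds

### B.1 Proof of Lemma 3.7

After projecting onto its range, we may assume that $A$ has $k=\operatorname{rank}A$ rows. Minimizers exist by least squares when $\mathcal V$ is finite, and by the singular value decomposition for the rank penalty. The mean column is unpenalized and contributes $k$ to the error.

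Put $B=A\Theta_*^c$ and $\hat B=A\hat\Theta^c$, and let $\hat V$ attain the penalty of $\hat\Theta$. Fix $V\in\mathcal V$ and put $B_V=\Pi_{AV}B$. Optimality gives
$$\|\hat B-B\|^2+\lambda\dim\hat V\le\|B_V-B\|^2+\lambda\dim V+2\langle Z,\hat B-B_V\rangle .$$
The last term is at most
$$4\|\Pi_{A(V+\hat V)}Z\|^2+\tfrac12\|\hat B-B\|^2+\tfrac12\|B_V-B\|^2 .$$
For $V'\in\mathcal V$, the matrix $Q_{V'}=\Pi_{A(V+V')}-\Pi_{AV}$ is a projection of rank at most $\min\{k,\dim V'\}$. Define
$$D=\sup_{V'\in\mathcal V}\big\{4\|Q_{V'}Z\|^2-\lambda\dim V'\big\}.$$
Taking expectations,
$$\mathbb E\|\hat B-B\|^2\le3m\tau\|(I-\Pi_{AV})A\|^2+(2\lambda+8m)\dim V+2\mathbb ED\le3\lambda c(V)+2\mathbb ED .$$
Since $\mathbb Ee^{\chi^2_\nu/4}=2^{\nu/2}\le e^{\nu/2}$, Jensen's inequality gives
$$\mathbb ED\le16\log\sum_{V'\in\mathcal V}e^{-(\lambda-8m)\dim V'/16}. \tag{6}$$
For the second bound, let $\zeta=(s_1(Z)-\sqrt m-\sqrt k)_+$. Then $4s_1(Z)^2\le12(m+k+\zeta^2)$, and $\mathbb E\zeta^2\le2$ by Fact A.1. If $\lambda\ge12(m+k)$, it follows that $D\le12k\zeta^2$ and $\mathbb ED\le24k$. ∎

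### B.2 Proof of Lemma 3.8

We use $\sum_l\min\{1,\tau s_l(A)^2\}\le2\,\mathrm{df}$. Part 1 follows from $\min\{d,\tau\|A\|^2\}\le d\min\{1,\tau\|A\|^2\}$.

**Part 2.** This is the determinantal calculation of [16]. For a set $J$ of columns, put $w(J)=\det(\tau A_J^\top A_J)$, with $w(\emptyset)=1$. Differentiating
$$\sum_Jt^{|J|}w(J)=\det(I+t\tau A^\top A)$$
at $t=1$ shows that $|J|$ has mean $\mathrm{df}$ under the weights $w$. For $l\notin J$,
$$w(J\cup\{l\})=w(J)\,\tau\|(I-\Pi_J)Ae_l\|^2,$$
where $\Pi_J$ projects onto $\operatorname{col}A_J$. Summing over $J$ and $l$ shows that $\tau\|(I-\Pi_J)A\|^2$ also has mean $\mathrm{df}$. So some coordinate subspace has $c(V)\le2\,\mathrm{df}$.

**Parts 3 and 4.** Let $j$ count the singular values with $\tau s_l(A)^2>1$. If $j=0$, use $V=\{0\}$. Otherwise, let the rows of $U$ be the top $j$ right singular vectors, and put $A'=A(I-U^\top U)$. Then $j+\tau\|A'\|^2\le2\,\mathrm{df}$.

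If $U\Omega$ has rank $j$ and $V=\operatorname{col}\Omega$, then, as in [17],
$$\|(I-\Pi_{AV})A\|^2\le\|A-A\Omega(U\Omega)^+U\|^2=\|A'\|^2+\|A'\Omega(U\Omega)^+\|^2. \tag{7}$$
For a Gaussian $\Omega$ with $2j+1$ columns, $A'\Omega$ and $U\Omega$ are independent. The inverse Wishart mean gives $\mathbb E\|(U\Omega)^+\|^2=1$. Hence $\mathbb Ec(V)\le2j+1+2\tau\|A'\|^2\le6\,\mathrm{df}$, which is part 4.

For part 3, fix $j\le d$ and draw $N=100d^3$ independent standard Gaussian matrices $\Omega_i\in\mathbb R^{d\times25j}$. For a fixed $U$ with $j$ orthonormal rows, Fact A.1 gives $s_j(U\Omega_i)\ge2\sqrt j$ with probability at least $1-e^{-2}$. By Hoeffding's inequality, this holds for more than half of the indices, except with probability $e^{-N/4}$.

The set of such $U$ has a $1/(10\sqrt N)$-net in operator norm of size at most $e^{7d^3}$. A union bound covers the net except with probability $e^{-18d^3}$. Also, $s_1([\Omega_1\cdots\Omega_N])\le10\sqrt{Nj}$ except with probability $e^{-300}$. Fix an outcome with both properties.

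For every $U$, approximation by the net now gives $s_j(U\Omega_i)\ge\sqrt j$ for more than half of the indices. Since $\sum_i\|A'\Omega_i\|^2\le100Nj\|A'\|^2$, one of these indices has $\|A'\Omega_i\|^2\le200j\|A'\|^2$. By (7), its column space satisfies
$$c(V)\le25j+201\tau\|A'\|^2\le402\,\mathrm{df}.$$
Let $\mathcal V$ consist of $\{0\}$ and these column spaces for all $j\le d$. ∎

### B.3 Proof of the upper bounds in Theorem 3.1

The bound $m$ is attained by $P\equiv0$. For the other bounds, $\mathcal E^*\ge k+\frac m2\mathrm{df}$ with $k=\operatorname{rank}A\ge1$. Lemmas 3.7 and 3.8 therefore give
$$\mathcal E/\mathcal E^*\lesssim\lambda\kappa/m+\Delta/k .$$
We make the following choices.

| Class | Family $\mathcal V$ | $\lambda$ | Bound on $\Delta$ | Price |
|---|---|---|---|---|
| $\mathcal P_{\rm one}$ | $\{0\}$ and $\mathbb R^d$ | $8m$ | $16\log2$ | $O(d)$ |
| $\mathcal P_{\rm rot}$ | all subspaces | $12(m+d)$ | $24k$ | $O(1+d/m)$ |
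| $\mathcal P_{\rm sep}$ | coordinate subspaces | $8m+16\log d$ | $16$ | $O(1+(\log d)/m)$ |
| $\mathcal P_{\rm all}$ | Lemma 3.8, part 3 | $24(m+\sqrt{m\log d})$ | see below | $O(1+\sqrt{(\log d)/m})$ |
| random | Lemma 3.8, part 4 | $8m+16$ | $16$ | $O(1)$ |

The third row uses $\sum_Jd^{-|J|}\le e$. In the last row, distinct members of $\mathcal V$ almost surely have distinct dimensions, so the sum in (6) is at most $\sum_{i\ge0}e^{-i}<e$.

For the fourth row there are two cases. If $k\le m+2\sqrt{m\log d}$, then $\lambda\ge12(m+k)$ and we take $\Delta=24k$. Otherwise we take $\Delta\le16\log(101d^4)$, and then $\Delta/k\lesssim\sqrt{(\log d)/m}$. ∎
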